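\documentclass[11pt]{amsart}
\usepackage{times,amsmath,amssymb}
\def\Real{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\alg{\mathfrak{A}}
\def\g{\mathfrak{g}}
\def\X{\mathcal{X}}
\def\im{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\title[Pole assignment for switched linear systems]{Transitive Matrix Algebras and Pole Assignment for Switched Linear Systems with a Common Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider switched linear control systems whose modes share an input matrix, either in continuous time with a prescribed dwell time, or in discrete time with invertible modes. The controller consists of one real feedback gain per mode and a periodic switching law. We prove that it can assign every self-conjugate list of Floquet exponents exactly if and only if some mode is controllable, or some closed loop generates the full matrix algebra. If this condition fails, the decay rates attainable by such controllers are bounded. The switching law depends on the exponents, and we give no bound on its period.
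\end{abstract}

\maketitle

\section{Introduction}

By the theorem of W.~M.~Wonham \cite{Wo}, a real gain $K$ can give $A+BK$ any self-conjugate spectrum if and only if the pair $(A,B)$ is controllable, that is, $\im B$ is a cyclic subspace of the algebra generated by $A$.

For a switched system, reachability still means that $\im B$ is cyclic, now for a noncommutative algebra \cite{SGL,XW}. Baryshnikov and Sarychev \cite{BS} used the structure of this algebra to study the design of inputs. Here we use it for the design of feedback, and find the switched counterpart of Wonham's theorem.

\subsection{Motivation: feedback for switched linear control systems}

We treat two systems on $V=\Real^n$ together:
\begin{equation}\label{sys}
\dot x=A_{s(t)}x+Bu\qquad\text{and}\qquad x(t+1)=A_{s(t)}x(t)+Bu(t).
\end{equation}
The switching law $s(t)$ takes values in the set of modes $\{1,\dots,m\}$. As in \cite{BS}, the matrix $B\neq0$ is common to all modes. In continuous time a dwell time $\tau>0$ is prescribed. In discrete time the $A_i$ are assumed invertible.

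A \emph{gain} is a tuple $K=(K_1,\dots,K_m)$ of real matrices. The feedback $u=K_{s(t)}x$ replaces $A_i$ by
\[
F_i=A_i+BK_i .
\]
A \emph{switching sequence}, or \emph{word}, $w$ is a finite list of modes with durations. The durations are real numbers $\geq\tau$ in continuous time and positive integers in discrete time. We write $|w|$ for the total duration and $w(K)$ for the closed-loop transition matrix.

We say that \eqref{sys} has \emph{assignable poles} if, for every list $\zeta_1,\dots,\zeta_n\in\Comp$ closed under conjugation, there are $K$ and $w$ such that the eigenvalues of $w(K)$, with multiplicities, are
\begin{equation}\label{target}
e^{\zeta_1|w|},\dots,e^{\zeta_n|w|}.
\end{equation}
Repeating $w$ then gives a periodic system with Floquet exponents $\zeta_j$.

\medskip
{\bf Question.} {\it Which systems \eqref{sys} have assignable poles?}
\medskip

A word generally has to visit each mode many times, so the characteristic polynomial of $w(K)$ is nonlinear in $K$, and we need real solutions of the resulting equations. Fast switching is not allowed, so averaging is not available.

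\subsection{Algebraic reformulation}

Let $\alg_K$ be the unital algebra generated by $F_1,\dots,F_m$. Whether $\im B$ is cyclic for $\alg_K$ does not depend on $K$; if it is, we call the system \emph{reachable}. The algebra is \emph{transitive} if every nonzero vector of $\Comp^n$ is cyclic. By Burnside's theorem \cite{RR} this means that $\alg_K$ is the full matrix algebra.

Apart from the classical case of a controllable mode, the answer to the Question is that feedback must be able to make $\alg_K$ transitive (Theorem~\ref{main}). The gains that do so form a Zariski open set, so the condition can be tested by linear algebra at one generic $K$.

\subsection{Prior work}

Reachability can be realized along a single switching sequence \cite{XW}; for the length of such sequences in discrete time see \cite{MG}. If the gain may change from one visit of a mode to the next, feedback design along such a sequence is a problem about periodic linear systems. Stabilizing and deadbeat designs of this type appear in \cite{XW,ZS}.

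With one gain per mode, reachability is known not to imply stabilizability \cite{SG}. Classes of systems stabilizable by static linear feedback are described in \cite{SG,AR}. Feedback that must work under arbitrary switching is a different problem, studied for instance in \cite{Ho,PLG}. We know of no earlier necessary and sufficient condition for exact pole assignment in our setting.

Our proof changes the spectrum of a long product by sending expanded directions into contracted ones. This idea comes from the theory of dominated splittings \cite{BDP}, and Bochi and Morris \cite{BM} applied it to the lower spectral radius. Their general result allows the set of matrices to be perturbed freely and to be enlarged. Here only the $m$ gains can be varied.

\subsection{Plan of the paper}

Section~\ref{sec2} states the criterion and proves its necessity. Section~\ref{sec3} derives conditions on the open-loop data, and Section~\ref{sec4} gives two examples. Sufficiency is proved in the Appendix.

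\section{Transitive algebras and pole assignment}\label{sec2}

Subspaces are complexified when eigenvectors or invariant subspaces are discussed.

\subsection{Movable and fixed eigenvalues}

Let $R_i$ be the controllable subspace of $(A_i,B)$ and $e_i=\dim R_i$. The eigenvalues of $F_i$ on $R_i$ are called \emph{movable}. Those on $V/R_i$ do not depend on $K$ and are called \emph{fixed}.

Suppose that the movable eigenvalues are simple eigenvalues of $F_i$. Then $R_i$ has a unique $F_i$-invariant complement $V_i$, and each movable eigenvalue $\mu$ has a spectral projection $P_\mu=v_\mu c_\mu$, with a column $v_\mu$ and a row $c_\mu$. Since $\im B$ generates $R_i$, we have $c_\mu B\ne0$. We call $K$ \emph{separated} if this supposition holds in every mode, and $c_\mu v_\nu\neq0$ whenever $\mu,\nu$ are movable eigenvalues of different modes.

\begin{lem}\label{sep}
Let $m\geq2$. The separated gains form a nonempty Zariski open set. For such a gain, a subspace invariant under all the $P_\mu$ either lies in $\bigcap_iV_i$ or contains every $R_i$.
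\end{lem}

\begin{proof}
The conditions are algebraic and symmetric in the movable eigenvalues of each mode, so they are Zariski open. Fix $0\neq b\in\im B$. By Heymann's lemma \cite{He}, after a preliminary feedback $b$ generates $R_i$ under $A_i$. Rows $k_i$ then give $A_i+bk_i$ arbitrary movable eigenvalues, and $c_\mu b\ne0$. If a movable eigenvalue $\nu$ of mode $i$ is not an eigenvalue of $A_i$, then
\begin{equation}\label{eigv}
v_\nu\ \text{ is proportional to }\ (\nu-A_i)^{-1}b .
\end{equation}
For $\mu$ in another mode, $c_\mu$ does not depend on $k_i$, and $c_\mu(\nu-A_i)^{-1}b$ is a nonzero rational function of $\nu$. Hence separated gains exist.

An invariant subspace not contained in $V_i$ contains some $v_\nu$ of mode $i$. It therefore contains every $v_\mu$ of the other modes, hence $R_j\supset\im B$ for $j\neq i$. As no $c_\nu$ vanishes on $\im B$, it contains $R_i$ as well.
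\end{proof}

\subsection{Main result}

\begin{thm}\label{main}
Consider \eqref{sys} with a common matrix $B\ne0$, in continuous time with any dwell time $\tau>0$, or in discrete time with invertible $A_i$. The following are equivalent.
\begin{enumerate}
\item[i)] The system has assignable poles.
\item[ii)] For every $\alpha>0$ there are $K$ and $w$ such that the spectral radius of $w(K)$ is less than $e^{-\alpha|w|}$.
\item[iii)] Some pair $(A_i,B)$ is controllable, or $\alg_K$ is transitive for some $K$.
\end{enumerate}
\end{thm}

The implication iii)$\Rightarrow$i) is proved in the Appendix, and i)$\Rightarrow$ii) is clear.

To prove ii)$\Rightarrow$iii), suppose that iii) fails. We claim that for a dense set of gains the closed loop has a nonzero invariant subspace or quotient $W$ on which each $F_i$ has only fixed eigenvalues. If the system is not reachable, take the quotient by the reachable subspace. If it is reachable, then $m\geq2$; take $K$ separated. Since $\alg_K$ is not transitive, it has a proper invariant subspace $W\neq0$. This subspace cannot contain $\im B$, so $W\subset\bigcap V_i$ by Lemma~\ref{sep}. This proves the claim.

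It follows that $|\det w(K)|_W|^{1/\dim W}\geq e^{-\alpha_0|w|}$, where $\alpha_0$ depends only on the fixed eigenvalues. (In discrete time these are nonzero.) The spectral radius of $w(K)$ satisfies the same bound, and by continuity it does so for every $K$. Thus ii) fails.

Note that iii) does not involve $\tau$. The theorem does not bound $|w|$, and it does not cover zero eigenvalues of $w(K)$, that is, deadbeat control.

\section{Implications}\label{sec3}

Taking $K=0$ in iii) shows that for a transitive algebra one input is enough, wherever it is placed.

\begin{cor}\label{anyb}
Under the assumptions of Theorem~\ref{main}, if $A_1,\dots,A_m$ generate the full matrix algebra, then the poles are assignable for every $B\neq0$. \hfill$\square$
\end{cor}

The next condition reduces to that of Wonham for $m=1$.

\begin{cor}\label{count}
Under the assumptions of Theorem~\ref{main}, a reachable system has assignable poles if
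\begin{equation}\label{ineq}
(m-1)\operatorname{rank}B+\max_ie_i\ \geq\ n .
\end{equation}
\end{cor}

\begin{proof}
We may assume that $m\geq2$, that $e_1$ is the largest $e_i$, and that $B$ has $r$ independent columns. Fix the first component $K_1$ of a separated gain. For generic $K_2,\dots,K_m$ the gain is separated, so every proper invariant subspace $W$ lies in $V_1$. Then $W\cap\im B=0$, and the inclusions $F_jW\subset W$ determine $K_2,\dots,K_m$ on $W$. The tuples that admit such a $W$ of dimension $d\geq1$ therefore have codimension at least $(m-1)rd-d(n-e_1-d)>0$. So $\alg_K$ is generically transitive.
\end{proof}

Giving a mode a second gain amounts to listing it twice. Hence every reachable system \eqref{sys} has assignable poles once the total number of gains, put in place of $m$, satisfies \eqref{ineq}.

\section{Examples}\label{sec4}

\begin{exmp}
Let $V$ have the basis $b,x_1,\dots,x_4$, let $B=b$, and put
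\[
A_1b=x_1,\quad A_2b=x_2,\quad A_1x_1=x_3,\quad A_2x_1=x_4,
\]
with both operators zero on $x_2,x_3,x_4$. This continuous-time system is reachable. Any two rows $K_1,K_2$ vanish on a common nonzero vector of $\operatorname{span}\{x_2,x_3,x_4\}$, which is then an equilibrium of both closed-loop modes. The left-hand side of \eqref{ineq} equals $n-1$, so $n$ cannot be replaced there by $n-1$.
\end{exmp}

\begin{exmp}
On $V=(\Real^2)^{\otimes k}$ take the $2k$ discrete-time modes that apply
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$
to one tensor factor, and any single input $b\ne0$. Every product of the $A_i$ has square $\pm I$. Feedback applied during just one step of a word can therefore move at most two eigenvalues. But the $A_i$ generate the full algebra, so all $2^k$ poles are assignable by Corollary~\ref{anyb}.
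\end{exmp}

\section{APPENDIX}

{\it Proof of Theorem~\ref{main}, iii)$\Rightarrow$i).}
Up to sign, the coefficients of the characteristic polynomial of $w$ are the traces $\tr\Lambda^\rho w$. We construct long words for which the traces with $\rho<n$ are approximately very large multiples of independent coordinate functions on the space of gains. A sign argument then solves the equations exactly.

\medskip
{\bf 1. Reductions.}
If some pair is controllable, Wonham's theorem applies. Otherwise, after a generic preliminary feedback, the $A_i$ generate the full algebra, and in discrete time they are still invertible. From now on we use a single input $0\ne b\in\im B$:
\[
F_i=A_i+bk_i,\qquad K=(k_1,\dots,k_m).
\]
The spaces $R_i,V_i$ and the terms movable and fixed now refer to $(A_i,b)$. We may again assume that all $e_i<n$. The $R_i$ are not all equal, since they would then be invariant. Number the modes so that $R_1\not\subset R_2$. In particular $e_1\geq2$.

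In continuous time, increase $\tau$ so that no two fixed eigenvalues of a mode differ by a nonzero multiple of $2\pi\mathrm i/\tau$. Rescale time so that $\tau=1$, and put $G_i=e^{F_i}$. In discrete time put $G_i=F_i$. The eigenvalues of $G_i$ are called \emph{multipliers}. We identify a word with its transition matrix, an analytic function of $K$.

Let $\X=\bigoplus_iR_i^\perp$. Adding $x\in\X$ to $K$ changes no eigenvalue of any $F_i$. Fix a linear complement of $\X$. A gain is then determined by its movable eigenvalues and its $\X$-component.

\medskip
{\bf 2. Zariski density.}
Call $K$ \emph{balanced} if the movable multipliers of each $G_i$ are $e^{\alpha_i\pm\mathrm i\theta_{ij}}$, with $\alpha_i$ real and distinct $\theta_{ij}\in(0,\pi)$, together with $e^{\alpha_i}$ if $e_i$ is odd. In continuous time we require these exponents to be the eigenvalues of $F_i$.

Call $K$ \emph{rich} if the $G_i$ are invertible and generate a Zariski dense subsemigroup of $PGL_n(\Comp)$, and, in continuous time, $\exp$ is injective on the spectrum of each $F_i$. We shall use the fact that the Zariski closure of a subsemigroup of an algebraic group is a group.

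\begin{lem}\label{rich}
A dense set of balanced gains have a neighborhood consisting of rich gains.
\end{lem}

\begin{proof}
The following conditions hold on a residual set of balanced gains.
\begin{enumerate}
\item[a)] For each $i$, the number $\alpha_i$ is not a rational combination of the logarithms of the moduli of the fixed multipliers of $G_i$. The $\theta_{ij}$ are rationally independent modulo the rational span of $\pi$ and the arguments of these multipliers.
\item[b)] $K$ is separated, and no movable eigenvalue of $F_i$ is an eigenvalue of $A_i$.
\item[c)] $\bigcap V_i$ contains no nonzero subspace invariant under all $F_i$.
\end{enumerate}
For b), vary the $\alpha_i$ in the proof of Lemma~\ref{sep}. Condition c) is open, and for given movable eigenvalues it is Zariski open in the $\X$-component. To satisfy it, start from a separated gain with transitive algebra and change each $k_i$ on $R_i$, keeping its values on $V_i$. This produces the given movable eigenvalues without changing $V_i$ or $F_i|_{V_i}$.

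Fix such a $K$. Each $F_i$ is a polynomial in $G_i$. Let $\g$ be the Lie algebra of the Zariski closure of the group generated by the $G_i$ and the scalars. By a), in any multiplicative relation between the multipliers of $G_i$, the exponents of the movable ones add up to zero and agree on conjugate pairs. Hence $\g$ contains the projection onto $R_i$ along $V_i$, and all the differences $P_\mu-P_{\bar\mu}$. So every $P_\mu$ lies in the associative algebra generated by $\g$, and Lemma~\ref{sep} applies to $\g$-invariant subspaces.

Let $N$ be the $\g$-invariant subspace generated by $b$. It contains every $R_i$. The subspace $G_iN$ is also $\g$-invariant and contains $b$, so $G_iN=N$. Thus $N$ is invariant under the $A_i$, and $N=V$. All proper $\g$-invariant subspaces therefore lie in $\bigcap V_i$. Their sum is invariant under the $G_i$, so it is zero by c). Hence $\g$ is irreducible.

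The projection onto $R_1$ splits $\g$ into $\g_-\subset\operatorname{Hom}(R_1,V_1)$, a block-diagonal part $\g_0$, and $\g_+\subset\operatorname{Hom}(V_1,R_1)$. If $R'\subset R_1$ is $\g_0$-invariant, then $R'+\g_-R'$ is $\g$-invariant. So $\g_0$ is irreducible on $R_1$. The operators $P_\mu-P_{\bar\mu}$ split $\g_-$ further as $\bigoplus_\mu U_\mu c_\mu$, with $U_\mu\subset V_1$. For $Z\in\g_0$ and $u\in U_\mu$,
\[
[Z,uc_\mu]=(Zu)c_\mu-\sum_\nu(c_\mu Zv_\nu)\,uc_\nu .
\]
Thus $ZU_\mu\subset U_\mu$, and $U_\mu\subset U_\nu$ whenever $c_\mu Zv_\nu\neq0$. By irreducibility on $R_1$, all the $U_\mu$ equal one space $U$. Since $R_1+U$ is $\g$-invariant, $U=V_1$. So $\g_-=\operatorname{Hom}(R_1,V_1)$, and by transposition $\g_+=\operatorname{Hom}(V_1,R_1)$. These generate $\mathfrak{sl}_n$, so $K$ is rich.

For nearby gains the adjoint action on $\mathfrak{sl}_n$ stays irreducible, and $G_1$ still has eigenvalues of different moduli. The Lie algebra of the closure in $PGL_n$ is then nonzero and invariant, so it is the whole of $\mathfrak{sl}_n$.
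\end{proof}

\begin{lem}\label{jets}
If $K$ is rich and $0\neq\xi\in\X$, the jets $(w,\partial_\xi w)$ of words at $K$ are Zariski dense in the tangent group $PGL_n(\Comp)\ltimes\mathfrak{sl}_n$.
\end{lem}

\begin{proof}
The closure maps onto $PGL_n$, and the kernel is either $\mathfrak{sl}_n$ or zero. In the second case the closure is the graph of a regular cocycle, which is a coboundary because $PGL_n$ is reductive. Thus $\partial_\xi G_i=[Z,G_i]+s_iG_i$ for some matrix $Z$ and scalars $s_i$. Determinants are constant along $\X$, so $s_i=0$. In continuous time the differential of $\exp$ at $F_i$ is invertible. In both settings we obtain $[Z,F_i]=b\xi_i$.

We use Laffey's argument for rank-one commutators (see \cite{RR}). Let $\lambda$ be an eigenvalue of $Z$. If $b\in\im(Z-\lambda)$, this image is a proper nonzero invariant subspace of the $F_i$, which is impossible. Otherwise $\ker(Z-\lambda)$ is invariant. Then $Z$ is scalar and $\xi=0$, a contradiction.
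\end{proof}

A property holds for a \emph{generic word} if it holds whenever the value of the word, or its jet, lies in a certain nonempty Zariski open set. At a rich gain finitely many such requirements can be met at once.

\medskip
{\bf 3. The base point.}
Operators act on $\Lambda^\rho V$ under the same name, with norm $\|\cdot\|_\rho$. Let $\ell_\rho(g)$ be the logarithm of the spectral radius of $g$ on $\Lambda^\rho V$. Let $\sigma_\rho$ be the sum of the $\rho$ largest numbers $\operatorname{Re}\zeta_j$.

We work with gains for which the logarithms of the moduli of the movable multipliers of $G_1$ and $G_2$ lie within $1$ of $\Lambda$ and $-\Lambda$, respectively. For large $\Lambda$, those of $G_1$ exceed its fixed multipliers in modulus, and those of $G_2$ are smaller than its fixed multipliers. Moreover, there is $\vartheta\in(0,1)$, depending on the gain, with
\begin{equation}\label{room}
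\vartheta\ell_\rho(G_1)+(1-\vartheta)\ell_\rho(G_2)\ \begin{cases}>\sigma_\rho,&0<\rho<n,\\ =\sigma_n,&\rho=n.\end{cases}
\end{equation}
Indeed, the equality forces $\vartheta\to e_2/(e_1+e_2)$ as $\Lambda\to\infty$. The left-hand side is
\[
\Lambda\bigl(\vartheta\min(\rho,e_1)-(1-\vartheta)\max(0,\rho-n+e_2)\bigr)+O(1).
\]
In the limit the bracket is concave in $\rho$, zero at $0$ and $n$, and positive at $1$. We fix such a $\Lambda$.

Choose a balanced gain $K_0$ in this range as in Lemma~\ref{rich} and its proof. A Zariski dense subsemigroup of $SL_n(\Real)$ contains a \emph{loxodromic} element, that is, one whose eigenvalues have distinct moduli \cite{BL}. Applying this to the normalized words of positive determinant, we get a word $p$ that is loxodromic near $K_0$.

Let $Q(K)$ be a real analytic matrix of eigenvectors of $p$, ordered by decreasing modulus of the eigenvalues. Let $\omega_\rho$ be the exterior product of its first $\rho$ columns, and $\eta_\rho$ that of the first $\rho$ rows of $Q^{-1}$. With $\Delta_\rho$ the leading principal minor of order $\rho$, put
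\[
f^u_\rho(K)=\Delta_\rho(Q^{-1}uQ)=\eta_\rho\,u\,\omega_\rho
\]
for a word $u$.

If $e_1$ is odd, we need a more careful choice of $K_0$. In this case let $P_0=v_0c_0$ be the projection for the real movable multiplier of $G_1$, and $P_j$ the one for $e^{\alpha_1+\mathrm i\theta_{1j}}$.

\begin{lem}\label{odd}
If $e_1$ is odd, $K_0$ can be chosen so that at $K_0$ there are words $g_1,g_2$ with
\begin{equation}\label{dom}
|\eta_1g_1P_0g_2\omega_1|<|\eta_1g_1P_1g_2\omega_1| .
\end{equation}
One may require first $g_1$ and then $g_2$ to be generic.
\end{lem}

\begin{proof}
\emph{Discrete time.} Take $k\in R_2^\perp$ that does not vanish on $R_1$. Let $\chi$ be the characteristic polynomial of $F_1|_{R_1}$. Then $k(z-F_1)^{-1}b=\psi(z)/\chi(z)$, where the polynomial $\psi\ne0$ does not depend on $k_1$. So $kP_\mu b=\psi(\mu)/\chi'(\mu)$. Choose $\alpha_1$ with $\psi(-e^{\alpha_1})\neq0$, and let $\theta_{11}$ approach $\pi$. Then $|kP_1b|\to\infty$ while $kP_0b$ stays bounded. Fix $\theta_{11}$ with $|kP_0b|<|kP_1b|$.

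Choose $l$ with $kF_1^lb\neq0$, and add a large multiple of $k$ to $k_2$. The words $h=F_2F_1^l$ and $h'=F_1^lF_2$ now have a simple dominant eigenvalue. The dominant eigenvector of $h$ is close to $b$, and the dominant left eigenvector of $h'$ is close to $k$. These conditions are open, so we can choose $K_0$ subject to them. Then \eqref{dom} holds for $g_1=g'(h')^L$ and $g_2=h^Lg$, with $g,g'$ generic and $L$ large.

\emph{Continuous time.} The vectors \eqref{eigv} span $R_1$, so we can choose $\alpha_1$ with $v_0\notin R_2$. Take $k\in R_2^\perp$ with $kv_0\neq0$. Since $kF_2^jb=0$ for all $j$,
\[
c_0e^{t(F_2+sbk)}v_0=\gamma(t)+s\beta(t),\qquad\gamma(0)=1,\quad\beta(0)=0,\quad\beta'(0)\neq0 .
\]
The ratio $\gamma/\beta$ is not constant, so for some $s$ this function takes both signs on $t>1$. Add $sk$ to $k_2$ and choose $K_0$ nearby.

At $K_0$ the Lie algebra generated by the $F_i$ is normalized by all words, so it contains $\mathfrak{sl}_n$. By Krener's theorem \cite{Kr}, for some sequence of modes the map from durations to the direction of $g\omega_1$ has full rank somewhere. By analyticity it has full rank at a point where all durations exceed $1$. So the vectors $g\omega_1$ fill a connected open set $\mathcal O$ of directions, on which we may assume $c_0\ne0$.

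For $y\in\mathcal O$, the mean value over $t'\in(1,\infty)$ of $e^{-\alpha_1t'}c_0e^{tF_2}e^{t'F_1}y$ equals $(c_0e^{tF_2}v_0)(c_0y)$. Hence $c_0$ takes both signs on the connected open set of directions $e^{tF_2}e^{t'F_1}y$, where $t,t'>1$ and $y\in\mathcal O$. This set therefore contains a vector $g_2\omega_1$ annihilated by $P_0$ but not by $P_1$. Any generic $g_1$ gives \eqref{dom}.

\emph{Genericity.} Inequality \eqref{dom} persists when $g_2$ is replaced by $g_2p^Lg$, with $g$ generic and $L$ large. For fixed $g$ the Zariski closure of these words contains $g_2g$, and the same holds for their jets. So they are Zariski dense. The same argument applies to $gp^Lg_1$.
\end{proof}

Steps 4--7 prove the following statement.

\begin{prop}\label{key}
There are a rich gain $K_*$ close to $K_0$ and words $u_1,\dots,u_s$ such that the functions
\[
\Phi_\rho=f_\rho^{u_1}\cdots f_\rho^{u_s},\qquad\rho=1,\dots,n-1,
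\]
vanish at $K_*$, and their differentials there are independent on the subspace where all $d\det G_i$ vanish.
\end{prop}

\medskip
{\bf 4. Limits of long words.}
Let $K$ be close to $K_0$. The movable multipliers of $G_1$ of least modulus will be called the \emph{block}. Let $R$ be the real subspace spanned by their eigenvectors, $d=\dim R$, and $W$ the $G_1$-invariant complement of $R$. Let $\mathbb T$ be the identity component of the group of real operators that equal the identity on $W$ and are diagonal on these eigenvectors.

For $z$ in the Lie algebra of $\mathbb T$ and $x\in\X$, define $K_N(z,x)$ as follows: multiply each multiplier of the block by the corresponding eigenvalue of $e^{z/N}$, and add $x$. Then $K_N(z,x)\to K+x$ as $N\to\infty$.

\begin{lem}\label{limit}
Let $a_N=G_2^MG_1^N$ along a sequence with $N\to\infty$ and either $M=0$ or $M\to\infty$. Along a subsequence, $a_N(K)/\|a_N(K)\|_\rho$ converges on each $\Lambda^\rho V$ to an operator $X_\rho$, and the following holds. For a generic word $g_1$ there are analytic invertible matrices $C(x)$ and $S(x)$, with $S(0)=I$, such that for every word $g_2$
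\[
\frac{f_\rho^{g_1a_Ng_2}(K_N(z,x))}{\|a_N(K)\|_\rho}\longrightarrow\varphi_\rho(e^z,x),
\]
where
\[
\varphi_\rho(t,x)=\Delta_\rho\bigl(C(x)\,t\,S(x)\,(g_2Q)(K+x)\bigr).
\]
The convergence is in $C^1$, for bounded $z$ and small $x$. Also
\begin{equation}\label{phi}
\varphi_\rho(t,0)=\eta_\rho\,g_1X_\rho\,t\,g_2\,\omega_\rho .
\end{equation}
\end{lem}

\begin{proof}
Primes denote values at $K_N(z,x)$. All limits below are locally uniform for complex $z$ and small complex $x$, which gives $C^1$ convergence.

Consider $G_1^{-N}(G_1')^N$. By \eqref{eigv} it fixes the movable eigenvectors outside the block. The eigenvectors of the block move by $O(1/N)$ inside $R_1$. Since the block has the least modulus in $R_1$, the operator converges on $R_1$ to $e^z$. It induces the identity on $V/R_1$. For $y\in V_1'$, the $R_1$-component of $G_1^{-N}(G_1')^Ny$ along $V_1$ is exponentially small, because the movable multipliers dominate the fixed ones. Hence
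\[
G_1^{-N}(G_1')^N\to e^zS(x),
\]
where $S(x)$ is the identity on $R_1$ and projects $V_1(K+x)$ onto $V_1(K)$ along $R_1$.

Similarly, if $M\to\infty$, then $(G_2')^MG_2^{-M}$ converges to the operator that is the identity on $R_2$ and projects $V_2(K)$ onto $V_2(K+x)$ along $R_2$.

Take singular value decompositions $a_N(K)=O_ND_N\tilde O_N$, with the entries of $D_N$ decreasing. Pass to a subsequence along which $O_N$, $\tilde O_N$ and the ratios of later to earlier entries of $D_N$ converge. The matrices
\[
Y_N=(Q')^{-1}g_1'\,(G_2')^MG_2^{-M}O_N
\]
converge to some $Y(x)$. For generic $g_1$ the leading minors of $Y(0)=Q^{-1}g_1\lim O_N$ are nonzero. So $Y_N=L_NU_N$ with convergent factors, $L_N$ unipotent lower triangular and $U_N$ upper triangular. For any matrix $Z$,
\[
\Delta_\rho(Y_ND_NZ)=\Delta_\rho(D_N)\,\Delta_\rho(D_N^{-1}U_ND_NZ),
\]
and $\Delta_\rho(D_N)=\|a_N(K)\|_\rho$. The matrices $D_N^{-1}U_ND_N\tilde O_N$ converge to an invertible $C(x)$. This proves the first formula. Formula \eqref{phi} is the same limit computed directly on $\Lambda^\rho V$.
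\end{proof}

Let $E_\rho$ be the span of the first $\rho$ columns of $g_2Q$. Let $E'_\rho$ be the kernel of the first $\rho$ rows of $C(0)$, whose exterior product is $\eta_\rho g_1X_\rho$. Then
\begin{equation}\label{meet}
\varphi_\rho(t,0)=0\quad\Longleftrightarrow\quad tE_\rho\cap E'_\rho\neq0 .
\end{equation}

\medskip
{\bf 5. Nondegeneracy of the zeros.}

\begin{lem}\label{gen}
Let $T\subset\mathbb T$ be the identity component of a real algebraic subgroup, and let $0\neq\xi\in\X$. For a generic word $g_2$ the following hold at $x=0$.
\begin{enumerate}
\item[a)] Arbitrarily close to any zero of $\varphi_\rho$ in $T$ there is a zero at which $\partial_\xi\varphi_\rho\neq0$ and $\varphi_k\ne0$ for all $k\neq\rho$.
\item[b)] Suppose that $|I|=\dim T$ and that the $\varphi_\rho$, $\rho\in I$, vanish at $t\in T$. Then they are local coordinates on $T$ near $t$, and the other $\varphi_k$ do not vanish at $t$.
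\end{enumerate}
\end{lem}

\begin{proof}
Consider the Bruhat cells $\mathcal B^-\pi\mathcal B^+$, where $\mathcal B^\mp$ are the lower and upper triangular groups and $\pi$ is a permutation. The codimension of a cell is the length of $\pi$. The minor $\Delta_\rho$ vanishes identically on the cell if $(\rho,\rho+1)$ occurs in a reduced expression of $\pi$, and vanishes nowhere on it otherwise.

Kleiman's theorem \cite{Kl} says that a generic translate of a morphism from a smooth complex variety to a homogeneous space is transversal to a given smooth subvariety. Apply it to $\mathcal B^-\backslash GL_n$. For generic $g_2$, the map $t\mapsto C(0)tg_2Q$ is transversal to all the cells.

a) By transversality, $(L,t,U)\mapsto LC(0)tg_2QU$ is an open map on real triangular $L,U$ and $t\in T$. The polynomial $\Delta_\rho$ is affine in each entry, so it takes both signs near each of its zeros. Factors $L,U$ close to $I$ do not change its sign. Hence $\varphi_\rho$ takes both signs near each of its zeros.

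For each fixed $t$ in the complexification of $T$, the jets of $g_2$ for which $\varphi_\rho$ vanishes together with $\partial_\xi\varphi_\rho$, or with another $\varphi_k$, form a set of codimension at least $2$. For a generic jet, available by Lemma~\ref{jets}, the points $t$ where this happens therefore have codimension at least $2$ in $T$. Their complement in a small ball is connected and dense, so it contains a zero of $\varphi_\rho$.

b) The cell met at $t$ has codimension at most $|I|$. So $\pi$ is a product of the transpositions $(\rho,\rho+1)$, $\rho\in I$, each taken once, and the other minors do not vanish. Replace each of these transpositions by the block $\left(\begin{smallmatrix}y_\rho&-1\\1&0\end{smallmatrix}\right)$. The resulting product has $\Delta_\rho=y_\rho$. So the $d\Delta_\rho$, $\rho\in I$, are independent along the cell, and their common kernel is its tangent space. Transversality gives the claim.
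\end{proof}

\medskip
{\bf 6. The index $1$ for odd $e_1$, and the indices $e_1\leq\rho\leq n-e_2$.}
Start from $K=K_0$, an empty list of words and $J=\emptyset$. We maintain the following situation: $\Phi_k(K)=0$ exactly for $k\in J$, and the $d\Phi_k$, $k\in J$, are independent on $\X$.

The number of indices treated in this step is at most $2n-e_1-e_2\leq\dim\X$. So before adding an index $\rho$ we can choose $0\neq\xi\in\X$ annihilated by all $d\Phi_k$, $k\in J$. Suppose we find $a_N$, $T$ and generic $g_1,g_2$ such that $\varphi_\rho(\cdot,0)$ has a zero in $T$. Take a zero $e^z$ as in Lemma~\ref{gen}a). The equations
\[
\Phi_k(K+x)=0\quad(k\in J),\qquad\varphi_\rho(e^z,x)=0
\]
hold at $x=0$ with independent differentials. By Lemma~\ref{limit} and the implicit function theorem, for large $N$ there is a small $x_N$ such that these $\Phi_k$ and $f_\rho^{g_1a_Ng_2}$ vanish at $K_N(z,x_N)$, with differentials independent on $\X$. The other minors of the new word are nonzero there. Add $g_1a_Ng_2$ to the list, add $\rho$ to $J$, and replace $K$ by $K_N(z,x_N)$. The change in $K$ is as small as we like. It remains to find the zeros.

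\smallskip
\emph{The index $1$, when $e_1$ is odd.} We treat it first, at $K_0$, where $R=R_1$. Take $a_N=G_1^N$. Let $T$ multiply $v_0$ by $t_0>0$ and rotate each invariant plane of $R_1$. By \eqref{phi}, $\varphi_1(t,0)$ is a nonzero multiple of
\[
t_0\,\eta_1g_1P_0g_2\omega_1+2\sum_j\operatorname{Re}\bigl(t_j\,\eta_1g_1P_jg_2\omega_1\bigr),
\]
where the $t_j$ range over the unit circle. For the words of Lemma~\ref{odd} there is a zero with $t_0>1$. After this move the real multiplier is larger in modulus than the others, so it leaves the block.

For either parity of $e_1$, the block now consists of all the nonreal movable multipliers of $G_1$. Thus $R$ is a sum of invariant planes, each of which we identify with $\Comp$.

\smallskip
\emph{The indices $e_1\leq\rho\leq n-e_2$.} Let $T$ rotate the planes independently and multiply all of them by a common positive number. Moves along $T$ preserve the block.

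Let $\Pi$ be the natural projection of $\Lambda^\rho(R\oplus W)$ onto $\Lambda^dR\otimes\Lambda^{\rho-d}W$. For $a=G_2^MG_1^N$ at $K$, put
\[
q(N,M)=\frac{\|a(I-\Pi)\|_\rho}{\|a\Pi\|_\rho}.
\]
Since $\Pi$ commutes with $G_1$, increasing $N$ by one changes $q$ by a bounded factor. Since $\rho\geq e_1$, the dominant eigenvalues of $G_1$ on $\Lambda^\rho V$ occur only on $\im\Pi$. So $q\to0$ as $N\to\infty$ with $M$ fixed.

On the other hand, there is $c>0$ such that
\begin{equation}\label{low}
\liminf_{M\to\infty}q(N,M)\geq c\qquad\text{for every }N .
\end{equation}
This is where we use that $b$ lies both in the most expanded subspace of $G_1$ and in the most contracted subspace of $G_2$. Write $G_1^{-N}b=b'+b''$, with $b'\in R$ and $b''\in W$. The ratio $|b''|/|b'|$ is bounded in $N$. A unit vector of $\im\Pi$ can be written as
\[
b'\wedge y=(G_1^{-N}b)\wedge y-b''\wedge y,\qquad y\in\Lambda^{d-1}R\otimes\Lambda^{\rho-d}W,
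\]
with $|y|=O(1/|b'|)$. The last term lies in $\ker\Pi$ and is bounded uniformly in $N$. The operator $a$ sends the first term to $G_2^Mb\wedge ay$. As $b\in R_2$ and $\rho\leq n-e_2$, this is $o(\|a\|_\rho)$ when $M\to\infty$. Thus $\|a\Pi\|_\rho\leq\mathrm{const}\,\|a(I-\Pi)\|_\rho+o(\|a\|_\rho)$, which proves \eqref{low}.

For each large $M$ take the first $N$ with $q(N,M)<c/2$. Then $N\to\infty$, and $q$ stays between two positive constants. For this sequence $a_N$, both $X_\rho\Pi$ and $X_\rho(I-\Pi)$ are nonzero. They remain nonzero after multiplication by $\eta_\rho g_1$, for generic $g_1$. It follows that
\[
E'_\rho\cap R=0,\qquad E'_\rho\not\subset W .
\]

So $E'_\rho$ is the graph of a nonzero linear map $\Psi:W'\to R$, where $W'\subset W$ has dimension $n-\rho$. For generic $g_2$, the space $E_\rho\cap(R\oplus W')$ is the graph of a generic linear map $\Theta:R\to W'$. Choose a real covector $\kappa$ with $\kappa\Psi\ne0$. By genericity, the $j$-th plane contains a unit vector $y_j$ with $\kappa\Psi\Theta y_j>0$.

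On the simplex of vectors $y=\sum r_jy_j$, with $r_j\geq0$ and $\sum r_j=1$, the vector $\Psi\Theta y$ never vanishes. Send $(r_j)$ to the normalized list of moduli of the plane components of $\Psi\Theta y$. By Brouwer's theorem this map has a fixed point. There $|(\Psi\Theta y)_j|=\lambda r_j$ for all $j$, with a common $\lambda>0$. Hence $\Psi\Theta y=ty$ for some $t\in T$. This $t$ sends $y+\Theta y\in E_\rho$ into $E'_\rho$, and \eqref{meet} gives the zero.

\medskip
{\bf 7. The remaining indices.}
The indices below $e_1$ that are still missing form the set $I=\{e_1-d+1,\dots,e_1-1\}$. Take $a_N=G_1^N$ and $T=\{t\in\mathbb T:\det t=1\}$, so that $\dim T=d-1=|I|$.

The dominant eigenvectors of $G_1$ on $\Lambda^{e_1-1}V$ are the products of all movable eigenvectors except one from the block. So for generic $g_1$ we have $E'_{e_1-1}=V_1\oplus\Real y$, where $y\in R$ has a nonzero component in each plane. For generic $g_2$, the space $E_{e_1-d+1}$ contains a vector $y'+y''$, where $y''\in V_1$ and $y'\in R$ has a nonzero component in each plane. Some $t\in T$ sends $y'$ into $\Real y$. Then $t(y'+y'')\in tE_\rho\cap E'_\rho$ for all $\rho\in I$.

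By Lemma~\ref{gen}b), the equations
\[
\Phi_k(K+x)=0\quad(k\in J),\qquad\varphi_\rho(e^z,x)=0\quad(\rho\in I)
\]
have a solution with $x=0$ at which the Jacobian in $(z,x)$ is block triangular and of full rank. As in Step 6, we add one word and adjoin $I$ to $J$. The $d\Phi_k$, $k\in J$, are now independent along the manifold $\mathcal Y$ of gains with the current value of $\det G_1$ and the current movable eigenvalues of modes $2,\dots,m$.

The indices that may remain satisfy $n-e_2<\rho<n$. Replace every word by its inverse and reverse the order of the columns of $Q$. By Jacobi's identity for complementary minors, the minor of order $n-\rho$ attached to $u^{-1}$ is $f^u_\rho/\det u$. The movable multipliers of $G_2$ have not been changed. Those of $G_2^{-1}$ therefore have equal moduli and dominate its fixed multipliers.

Lemma~\ref{limit} with $M=0$ and Lemma~\ref{gen}b) now apply with $G_2^{-1}$ in place of $G_1$, with $R=R_2$, and with $K+x$ replaced by a point of $\mathcal Y$. Their proofs are unchanged, because along $\mathcal Y$ the row $k_2$ varies only by elements of $R_2^\perp$. Repeat the argument above. If $R_2$ contains a real eigenvector, choose the sign of $y$ so that $t$ is positive on it.

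We obtain a common zero of the limit minors for $n-e_2<\rho<n$, near which they are coordinates on $T$. Move $t$ slightly, so that only those with $\rho\notin J$ vanish, and add one more word. Now $J=\{1,\dots,n-1\}$. All the $\det G_i$ are constant along the directions used for independence. This proves Proposition~\ref{key}.

\medskip
{\bf 8. The final word.}
We first find, at $K_*$, loxodromic words $q_1,q_2$ for which all the ratios $\ell_\rho(q_i)/|q_i|$ are as close as we like to $\ell_\rho(G_i)$. The construction is a standard one, cf.\ \cite{AMS}. Along a subsequence, $G_i^N/\|G_i^N\|_\rho$ tends to some $X_\rho$ for every $\rho$. Choose words $g,g'$ with $\eta_\rho gX_\rho g'\omega_\rho\neq0$ for all $\rho$. For a large $L$, each operator $gX_\rho g'p^L$ has a simple nonzero dominant eigenvalue. So $q_i=gG_i^Ng'p^L$ is loxodromic for large $N$, and $\ell_\rho(q_i)=N\ell_\rho(G_i)+o(N)$.

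Put $q_0=p$. By \eqref{room}, and since $\ell_n(G_1)\neq\ell_n(G_2)$ for large $\Lambda$, there are positive weights $\vartheta_0,\vartheta_1,\vartheta_2$ with sum $1$ such that
\[
H_\rho(K)=\sum_{i=0}^2\vartheta_i\,\frac{\ell_\rho(q_i(K))}{|q_i|}
\]
satisfies $H_\rho(K_*)>\sigma_\rho$ for $\rho<n$, and $H_n(K_*)=\sigma_n$.

Put $\Phi_n=H_n-\sigma_n$. Its differential is a nonzero combination of the independent forms $d\log|\det G_i|$. By Proposition~\ref{key}, the functions $\Phi_1,\dots,\Phi_n$ are coordinates on an $n$-dimensional manifold of real gains through $K_*$. Let $\mathcal C$ be a small cube $\{|\Phi_\rho|\leq\varepsilon\}$ in this manifold.

Consider the words
\[
w=u_1p^{N_0}\,u_2p^{N_0}\cdots u_sp^{N_0}\;h_1q_1^{N_1}\,h_2q_2^{N_2}\,h_3p^{N_0}.
\]
The exponents $N_i$ are even, and they tend to infinity so that the powers of $q_i$ take up a fraction of $|w|$ tending to $\vartheta_i$. The words $h_1,h_2,h_3$ are fixed and generic. We choose $h_3$ so that $\det w>0$. This is possible because, if negative determinants occur at all, the words of each sign are Zariski dense.

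On $\Lambda^\rho V$, the normalized even powers of a loxodromic word converge to its dominant rank-one projection. For $p$ this projection is $\omega_\rho\eta_\rho$. Therefore, uniformly on $\mathcal C$,
\begin{align*}
\tr\Lambda^\rho w&=e^{|w|(H_\rho+o(1))}\bigl(\gamma_\rho\Phi_\rho+o(1)\bigr),\qquad\rho<n,\\
\log\det w&=|w|\bigl(\sigma_n+\Phi_n+o(1)\bigr).
\end{align*}
Here $\gamma_\rho$ is the product of the coefficients of $h_1,h_2,h_3$ between the adjacent dominant eigenvectors. It is nonzero at $K_*$ by genericity. Take $\varepsilon$ so small that $\gamma_\rho\neq0$ and $H_\rho>\sigma_\rho$ on $\mathcal C$ for all $\rho<n$.

Let $\beta_\rho$ be the $\rho$-th elementary symmetric function of the numbers \eqref{target}. It is real, $\beta_\rho=O(e^{\sigma_\rho|w|})$, and $\beta_n=e^{\sigma_n|w|}$. So for long $w$ each function $\tr\Lambda^\rho w-\beta_\rho$, $1\leq\rho\leq n$, has constant and opposite signs on the two faces $\Phi_\rho=\pm\varepsilon$. By the Poincar\'e--Miranda theorem these $n$ functions have a common zero $K\in\mathcal C$. The eigenvalues of $w(K)$ are then the numbers \eqref{target}. \hfill$\square$

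\end{document}
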